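# Optimal Extrapolation Rates in Cyclic Coordinate Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

How much can extrapolation speed up cyclic coordinate descent? We answer this question for strongly convex quadratics that are minimized exactly over $n$ blocks in a fixed order. Let $\kappa$ be the condition number that governs randomized coordinate descent. Plain sweeps have worst-case complexity of order $n^2\kappa$. We prove that the best extrapolation method needs $\Theta(n\kappa^{n/(n+2)}\log(1/\varepsilon))$ sweeps, with universal constants. Anderson extrapolation attains this rate up to a factor inside the logarithm. For three or more blocks, stationary momentum with bounded memory cannot improve the exponent of $\kappa$, while logarithmic memory comes arbitrarily close to the optimal exponent. Finally, we determine the optimal exponent of every periodic schedule of blocks. It is given by a semidefinite program, and it equals Nesterov's exponent $1/2$ exactly when the schedule is invariant under time reversal.

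## 1 Introduction

Many learning problems are solved by fitting one group of parameters at a time. Cyclic coordinate descent is a standard solver for regularized linear models (Friedman et al., 2010), and its block form is the backfitting algorithm for additive models (Buja et al., 1989). A common way to speed it up is to leave the sweep unchanged and combine its past outputs, by momentum or by Anderson extrapolation (Anderson, 1965; Scieur et al., 2016). Bertrand and Massias (2021) found this highly effective, and it is part of current sparse solvers (Bertrand et al., 2022). Appendix B reviews earlier work in more detail.

For gradient descent on a quadratic, extrapolation replaces the condition number by its square root. That argument needs a real spectrum, which a cyclic sweep generally lacks. The accelerated guarantee of Bertrand and Massias therefore concerns a modified sweep that runs forward and then backward. For the one-directional sweep used in practice, to our knowledge, the worst-case exponent of the condition number was only known to lie between $1/2$ and $1$. Our question is: **What is the best rate that extrapolation can obtain from cyclic sweeps?**

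We study strongly convex quadratics with $n$ blocks. The condition number $\kappa$ is the reciprocal of the smallest eigenvalue of the Hessian after its diagonal blocks are normalized. Randomized coordinate descent needs $O(\kappa)$ passes to halve the expected error, whereas cyclic descent can need order $n^2\kappa$ (Sun and Ye, 2021).

Our first theorem shows that the optimal number of extrapolated sweeps is

$$
\Theta\!\left(n\,\kappa^{\,n/(n+2)}\log\frac1\varepsilon\right).
$$

The exponent is $1/2$ for two blocks, $3/5$ for three, and $2/3$ for four. With many blocks it approaches one, and the remaining worst-case gain is one of the two factors of $n$.

Our second theorem concerns memory. For $n\ge3$, a stationary method that stores $m$ iterates has relaxation time at least a constant times $e^{-12m}\kappa$. Heavy-ball and Nesterov momentum therefore leave the exponent at one. An explicit method with logarithmically many time scales approaches the optimal exponent.

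Our third theorem allows any periodic schedule, including repeated visits to a block. It identifies the optimal exponent and shows that the classical device of symmetrizing the sweep is necessary for the square-root rate.

**Contributions.**

- We determine the worst-case complexity of extrapolated cyclic descent, up to universal constants, in the number of blocks, the condition number, and the accuracy.
- We prove an accelerated rate for Anderson extrapolation of the unmodified sweep.
- For a fixed number $n\ge3$ of blocks, we show that memory of order $\log\kappa$ is necessary and sufficient for a stationary method to gain a power of $\kappa$.
- We find the exponent of every periodic schedule and characterize the schedules with exponent $1/2$.

## 2 Problem Setup

Throughout, $c$ and $C$ are positive universal constants unless a dependence is stated.

### 2.1 Sweeps as products of projections

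An *instance* is a function $f(x)=\frac12(x-x^\star)^\top A(x-x^\star)$ with $A\succ0$, in any finite dimension, together with a partition of the coordinates into $n\ge2$ blocks. Write $A=D+L+L^\top$, with $D$ block diagonal and $L$ strictly block lower triangular. The instance has *condition at most* $\kappa$ if $A\succeq D/\kappa$, which requires $\kappa\ge1$.

Errors are measured by $\langle y,y'\rangle=y^*Ay'$ and its norm $\|\cdot\|$, extended to complex vectors. Let $Q_i$ be the orthogonal projection, in this inner product, onto the coordinates of block $i$. Exact minimization over that block multiplies the error $x-x^\star$ by $P_i=I-Q_i$. A sweep $S$ through blocks $1,\dots,n$ therefore satisfies

$$
S(x)-x^\star=T(x-x^\star),\qquad T=P_n\cdots P_1=I-(D+L)^{-1}A .
$$

Put $B=I-T$. We control $B$ through a quantity attached to closed polygons. For an $\ell$-periodic sequence $u=(u_t)$ in a complex inner product space, define

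$$
\Lambda(u)=\sum_{t=1}^{\ell}\langle u_t,u_t-u_{t-1}\rangle .
$$

It is invariant under translation of $u$, and its real part is $\frac12\sum_t\|u_t-u_{t-1}\|^2$. The discrete Fourier transform writes it as a nonnegative combination of the numbers $1-e^{2\pi \mathrm i j/\ell}$. Hence every nonconstant $u$ satisfies

$$
|\arg\Lambda(u)|\le\theta_\ell:=\frac\pi2-\frac\pi\ell . \tag{1}
$$

**Proposition 1 (Geometry of one sweep).** *Suppose the condition is at most $\kappa$. Then $\|B^{-1}\|\le n\kappa$, and every nonzero $y$ in the range of $P_n$ satisfies*

$$
\operatorname{Re}\langle y,By\rangle\ge\tfrac12\|By\|^2,\qquad |\arg\langle y,By\rangle|\le\theta_n .
$$

*Proof.* Each block of $D^{-1/2}AD^{-1/2}$ has spectral norm at most one. Thus

$$
\|B^{-1}\|=\|A^{-1/2}(D+L)A^{-1/2}\|_2\le\kappa\,\|D^{-1/2}(D+L)D^{-1/2}\|_2\le n\kappa .
$$

The bound on the real part restates $\|Ty\|\le\|y\|$. For the angle, set $y_0=y$, $y_t=P_ty_{t-1}$, and $u_t=y-y_t$ for $0\le t<n$. Extend $u$ with period $n$, so that $u_n=u_0=0$. Since $P_ny=y$ and $y_t\perp y_{t-1}-y_t$,

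$$
\langle y,By\rangle=\langle y,y-y_{n-1}\rangle=\sum_{t=1}^{n-1}\langle y-y_t,\,y_{t-1}-y_t\rangle=\Lambda(u).
$$

Now apply (1). ∎

### 2.2 Extrapolation and its complexity

An *extrapolation method* starts from $x_0$. It may apply $S$ to any point it has formed, and it may take real affine combinations of such points. The coefficients may be random and may depend on the entire instance. This covers relaxation, momentum, line searches between iterates, Anderson extrapolation, and GMRES for the equation $S(x)=x$.

Let $\mathcal P_k$ be the set of real polynomials of degree at most $k$ with $p(1)=1$, and let $e_0=x_0-x^\star$. By induction, the errors reachable with $k$ sweeps are exactly $p(T)e_0$ with $p\in\mathcal P_k$. We define $\mathcal N_n(\kappa,\varepsilon)$ as the least $k$ such that

$$
\min_{p\in\mathcal P_k}\|p(T)e_0\|^2\le\varepsilon\|e_0\|^2 \tag{2}
$$

for every instance of condition at most $\kappa$ and every $e_0$. Condition (2) says that $f$ can be reduced by the factor $\varepsilon$.

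## 3 Extrapolation Rates for Cyclic Sweeps

**Theorem 1 (Optimal number of sweeps).** *There are universal constants $c,C,\kappa_0$ such that the following statements hold for $n\ge2$, $\kappa\ge\kappa_0$, and $0<\varepsilon\le1/2$.*

*(i) The complexity satisfies*

$$
c\,n\kappa^{n/(n+2)}\log\frac1\varepsilon\;\le\;\mathcal N_n(\kappa,\varepsilon)\;\le\;C\,n\kappa^{n/(n+2)}\log\frac1\varepsilon .
$$

*The upper bound is attained with coefficients that depend only on $n$, $\kappa$, and $\varepsilon$.*

*(ii) Let $x_j=S^j(x_0)$. Anderson extrapolation chooses weights with $\sum_{j=1}^k\gamma_j=1$ to minimize $\|\sum_j\gamma_j(x_j-x_{j-1})\|_2$, and returns $\widehat x=\sum_j\gamma_jx_j$. It satisfies $f(\widehat x)\le\varepsilon f(x_0)$ whenever*

$$
k\ge C\,n\kappa^{n/(n+2)}\log\frac{n\operatorname{cond}(A)}{\varepsilon},
$$

*where $\operatorname{cond}(A)$ is the Euclidean condition number.*

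The hard instances have identity diagonal blocks. On them, a block sweep coincides with ordinary descent over one coordinate at a time.

**Proof idea.** Suppose the ranges of $P_1,\dots,P_n$ move in small steps around a closed loop. Exact minimization makes the error follow them. The error loses squared length equal to the sum of the squared steps. It also returns rotated, by an angle proportional to the area enclosed. These two effects are the real and imaginary parts of $\Lambda$, and the regular polygon gives the most rotation for a given loss. The slow eigenvalues of $B$ can therefore reach the edges of a sector of half-angle $\theta_n$.

An extrapolation polynomial in $B$ must equal one at the origin and be small on this spectrum, which can come within distance of order $1/(n\kappa)$. The map $\lambda\mapsto(-\lambda)^{\beta(\theta)}$ opens the exterior of a sector of half-angle $\theta$ into a half-plane, where

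$$
\beta(\theta)=\frac{\pi}{2(\pi-\theta)},\qquad \beta(\theta_n)=\frac n{n+2}. \tag{3}
$$

The best decay per sweep is then of order $(n\kappa)^{-n/(n+2)}$. Appendices A.2 and A.3 prove both directions with constants independent of $n$.

## 4 Scope of the Extrapolation Rate

Theorem 1 allows unlimited memory and visits each block once per sweep. We now vary each of these assumptions.

### 4.1 Momentum with limited memory

A *stationary method with memory $m$* is a recursion with fixed real coefficients,

$$
x_{k+1}=\sum_{j=0}^{m-1}\bigl(a_jx_{k-j}+b_jS(x_{k-j})\bigr),\qquad \sum_j(a_j+b_j)=1. \tag{4}
$$

Heavy-ball and Nesterov momentum have $m=2$. The method has *rate* $\rho\in(0,1)$ if its error recursion has spectral radius at most $\rho$ on every instance of condition at most $\kappa$. Let $\tau_m(n,\kappa)$ be the infimum of the relaxation time $1/(1-\rho)$ over all such methods and rates.

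**Theorem 2 (Memory needed for acceleration).** *Let $n\ge3$ and $\kappa\ge4$.*

*(i) For every $m\ge1$, we have $\tau_m(n,\kappa)\ge c\,e^{-12m}\kappa$.*

*(ii) For every $m\ge5$, an explicit method gives*

$$
\tau_m(n,\kappa)\le C\,n\kappa^{n/(n+2)}\exp\!\left(\frac{C\log^2(n\kappa)}{nm}\right).
$$

For fixed $n$, gaining any power of $\kappa$ thus requires $m=\Omega(\log\kappa)$. A large constant multiple of $\log\kappa$ brings the exponent as close to $n/(n+2)$ as desired. When $n\ge\log^2(n\kappa)$, memory five already gives the rate of Theorem 1.

**Proof idea.** A stationary method corresponds to a rational function that must omit all possible eigenvalues. The optimal rate calls for growth like a power with exponent $1+2/n$, which lies strictly between one and two. A rational function grows like an integer power except at scales near its zeros and poles. Each zero or pole can therefore contribute only a constant factor, and spreading them over all scales recovers the fractional power. See Appendix A.4.

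### 4.2 General periodic schedules

A *schedule* is an $\ell$-periodic sequence $\sigma=(\sigma_t)_{t\in\mathbb Z}$ that visits every block and has $\sigma_t\ne\sigma_{t+1}$. The last requirement loses nothing, because $P_i^2=P_i$. Define $\mathcal N_\sigma(\kappa,\varepsilon)$ by (2) with $T=P_{\sigma_\ell}\cdots P_{\sigma_1}$. The schedule is *reversible* if some integer $a$ satisfies $\sigma_{a-t}=\sigma_t$ for all $t$.

Call an $\ell$-periodic polygon $u$ *admissible* if

$$
u_t-u_{t-1}\perp u_s-u_t\quad\text{whenever }\sigma_s=\sigma_t .
$$

Let $\theta_\sigma$ be the supremum of $|\arg\Lambda(u)|$ over nonconstant admissible polygons. The scalar polygon $u_t=\sigma_t$ is always admissible, and (1) gives $\theta_\sigma<\pi/2$. Both $\Lambda$ and the constraints are linear in the Gram matrix of $u$. Hence $\tan\theta_\sigma$ is the value of an $\ell\times\ell$ semidefinite program, which maximizes $\operatorname{Im}\Lambda$ subject to admissibility and $\operatorname{Re}\Lambda=1$.

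**Theorem 3 (Exponent of a schedule).** *Fix a schedule $\sigma$ and put $\beta_\sigma=\beta(\theta_\sigma)$.*

*(i) For each $\eta>0$, there are constants depending on $\sigma$ and $\eta$ such that, for all large $\kappa$ and all $0<\varepsilon\le1/2$,*

$$
c\,\kappa^{\beta_\sigma-\eta}\log\frac1\varepsilon\le\mathcal N_\sigma(\kappa,\varepsilon)\le C\,\kappa^{\beta_\sigma+\eta}\log\frac1\varepsilon .
$$

*(ii) We have $\beta_\sigma=1/2$ if and only if $\sigma$ is reversible.*

For example, repeating $1,2,1,3$ gives exponent $1/2$, whereas repeating $1,2,1,3,1,4$ gives a strictly larger exponent.

**Proof idea.** After magnification, the path of a slowly decaying eigenvector becomes an admissible polygon. Conversely, each admissible polygon produces instances whose slow eigenvalues have nearly the same angle. An irreversible schedule contains a word whose reversal never occurs. We build subspaces that carry a vector along this word, and the imbalance between the two directions makes $\Lambda$ nonreal. The proof is in Appendix A.5.

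## 5 Discussion

The value of extrapolation is determined by how much a sweep can rotate the error for a given loss of length. Reversible schedules have no such rotation in their slow modes. A one-directional sweep permits more of it as the number of blocks grows, which moves the optimal exponent from $1/2$ toward one.

Our results concern quadratics, and the lower bounds allow the dimension to grow with the number of sweeps. They apply to scalar combinations of complete sweeps. They do not restrict methods that change the block updates, randomize the order, or use separate gradient information. It remains open whether adaptive coefficients can reach the optimal exponent with less memory than stationary methods, on top of the same sweeps and without knowledge of $\kappa$.

## References

- D. G. Anderson. Iterative procedures for nonlinear integral equations. *J. ACM*, 1965.
- W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, and G. Gidel. Accelerating smooth games by manipulating spectral shapes. *AISTATS*, 2020.
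- C. Badea and D. Seifert. Ritt operators and convergence in the method of alternating projections. *J. Approx. Theory*, 2016.
- H. Bauschke, F. Deutsch, H. Hundal, and S.-H. Park. Accelerating the convergence of the method of alternating projections. *Trans. AMS*, 2003.
- Q. Bertrand and M. Massias. Anderson acceleration of coordinate descent. *AISTATS*, 2021.
- Q. Bertrand, Q. Klopfenstein, P.-A. Bannier, G. Gidel, and M. Massias. Beyond L1: Faster and better sparse models with skglm. *NeurIPS*, 2022.
- R. Bollapragada, D. Scieur, and A. d'Aspremont. Nonlinear acceleration of momentum and primal-dual algorithms. *Math. Program.*, 2023.
- A. Buja, T. Hastie, and R. Tibshirani. Linear smoothers and additive models. *Ann. Statist.*, 1989.
- A. Chambolle and T. Pock. A remark on accelerated block coordinate descent for computing the proximity operators of a sum of convex functions. *SMAI J. Comput. Math.*, 2015.
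- M. Crouzeix and A. Greenbaum. Spectral sets: Numerical range and beyond. *SIAM J. Matrix Anal. Appl.*, 2019.
- M. Crouzeix and C. Palencia. The numerical range is a $(1+\sqrt2)$-spectral set. *SIAM J. Matrix Anal. Appl.*, 2017.
- B. Delyon and F. Delyon. Generalization of von Neumann's spectral sets and integral representation of operators. *Bull. Soc. Math. France*, 1999.
- T. Driscoll, K.-C. Toh, and L. Trefethen. From potential theory to matrix iterations in six steps. *SIAM Review*, 1998.
- J. Friedman, T. Hastie, and R. Tibshirani. Regularization paths for generalized linear models via coordinate descent. *J. Stat. Softw.*, 2010.
- D. Gaier. *Lectures on Complex Approximation*. Birkhäuser, 1987.
- J. Garnett and D. Marshall. *Harmonic Measure*. Cambridge, 2005.
- W. Gearhart and M. Koshy. Acceleration schemes for the method of alternating projections. *J. Comput. Appl. Math.*, 1989.
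- T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1995.
- Y. T. Lee and A. Sidford. Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems. *FOCS*, 2013.
- C. Y. Lin, C. Song, and J. Diakonikolas. Accelerated cyclic coordinate dual averaging with extrapolation for composite convex optimization. *ICML*, 2023.
- Y. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM J. Optim.*, 2012.
- W. Niethammer and R. Varga. The analysis of $k$-step iterative methods for linear systems from summability theory. *Numer. Math.*, 1983.
- A. Oustaloup, F. Levron, B. Mathieu, and F. Nanot. Frequency-band complex noninteger differentiator: Characterization and synthesis. *IEEE Trans. Circuits Syst. I*, 2000.
- S. Pancharatnam. Generalized theory of interference, and its applications. *Proc. Indian Acad. Sci. A*, 1956.
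- T. Ransford. *Potential Theory in the Complex Plane*. Cambridge, 1995.
- D. Scieur, A. d'Aspremont, and F. Bach. Regularized nonlinear acceleration. *NeurIPS*, 2016.
- R. Sun and Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Math. Program.*, 2021.
- W. Swartworth, D. Needell, R. Ward, M. Kong, and H. Jeong. Nearly optimal bounds for cyclic forgetting. *NeurIPS*, 2023.
- G. Szegő. Über einen Satz von A. Markoff. *Math. Z.*, 1925.
- D. Yarotsky. Corner gradient descent. Preprint, 2025.
- D. Young. *Iterative Solution of Large Linear Systems*. Academic Press, 1971.

## Appendix A. Proofs and Technical Details

**Relation to existing mathematical tools.** Sector bounds for products of projections are known (Delyon and Delyon, 1999; Badea and Seifert, 2016), and Swartworth et al. (2023) described the union of their numerical ranges. The angle in Proposition 1 belongs to this line of work. The rotation acquired around a loop of projections is the geometric phase of Pancharatnam (1956). Green functions are the standard tool for polynomial iterations (Driscoll et al., 1998), and corner exponents go back to Szegő (1925). Our contribution is the resulting complexity law, with positive definite instances that match it uniformly in $n$, together with the memory bounds and the classification of schedules.

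For a compact connected set $\Gamma\subset\mathbb C$ with more than one point, let $g_\Gamma$ be the Green function of the unbounded complementary component, with pole at infinity and extended by zero. Besides textbook complex analysis, we use five results.

- **(F1)** If $\varphi$ is holomorphic near the numerical range $W$ of a matrix $Z$, then $\|\varphi(Z)\|\le(1+\sqrt2)\max_W|\varphi|$ (Crouzeix and Palencia, 2017).
- **(F2)** The Faber polynomials of a closed Jordan domain whose boundary has total rotation $V$ have modulus at most $V/\pi$ on that domain (Gaier, 1987, Chapter I, §6).
- **(F3)** A polynomial of degree at most $d$ satisfies $|P(z)|\le e^{d\,g_\Gamma(z)}\max_\Gamma|P|$. This is the Bernstein–Walsh inequality (Ransford, 1995, §5.5).
- **(F4)** There is a universal $\vartheta<1$ with the following property. Suppose $\varphi$ is subharmonic near the disc $|z-a|\le2r$ and at most $M\ge0$ there. If $\varphi\le0$ on a curve joining $|z-a|\le r$ to $|z-a|=2r$, then $\varphi(a)\le\vartheta M$. This follows from Beurling's projection theorem (Garnett and Marshall, 2005, §III.9).
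- **(F5)** Let $Z(s)$ be a holomorphic matrix family. Suppose $0$ is a semisimple eigenvalue of $Z(0)$, with spectral projection $\Pi_0$. Each simple eigenvalue $\lambda_1$ of $\Pi_0Z'(0)$ on $\ker Z(0)$ gives a holomorphic eigenvalue branch $s\lambda_1+O(s^2)$ of $Z(s)$ (Kato, 1995, §II.2.3).

We write $K=n\kappa$ and $\alpha=n/(n+2)$. Since $n^{2/(n+2)}\le2$, we have $\frac12n\kappa^\alpha\le K^\alpha\le n\kappa^\alpha$.

### A.1 Three lemmas on polynomials

For $0\le\theta<\pi/2$, $0<r\le2$, and $0<a\le r/4$, define

$$
\mathcal A(a,r,\theta)=\{a\le|\lambda|\le r,\ |\arg\lambda|\le\theta\}\cup\{r\le|\lambda|\le3,\ \operatorname{Re}\lambda\ge0\}.
$$

**Lemma 1 (Polynomials on a sector).** *For each $k\ge0$ there is a real polynomial $q$ of degree at most $k$ with $q(0)=1$ and*

$$
\max_{\mathcal A(a,r,\theta)}|q|\le14\exp\bigl(-c_r\,k\,a^{\beta(\theta)}\bigr),
$$

*where $c_r>0$ depends only on $r$.*

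*Proof.* The case $\theta=0$ follows by letting $\theta\downarrow0$, so assume $\theta>0$. Write $\beta=\beta(\theta)\in[1/2,1)$ and $g=g_{\mathcal A}$.

The map $v=(-\lambda/r)^\beta$ sends $\{0<|\lambda|<r,\ |\arg\lambda|>\theta\}$ onto the right half of the unit disc. The point $v=1/2$ comes from a point of $[-r/2,-r/4]$. There $g$ is at least the Green function of $\{|\lambda|\le3,\operatorname{Re}\lambda\ge0\}$, and hence at least some $c_r'>0$. Harnack's inequality in $|v-\frac12|<\frac12$ gives $g(-a/2)\ge c_r'(a/2r)^\beta$. Harnack's inequality in $|\lambda|<a$ then gives

$$
g(0)\ge\tfrac13g(-a/2)\ge c_ra^\beta .
$$

The boundary of $\mathcal A$ has eight right angles and arcs of total curvature $2\pi$, so its total rotation is $6\pi$. Let $\Phi$ be the exterior conformal map, with $|\Phi|=e^g$, and let $F_k$ be the $k$th Faber polynomial. It is real by symmetry, and $|F_k|\le6$ on $\mathcal A$ by (F2). The difference $F_k-\Phi^k$ vanishes at infinity, so its modulus is at most $7$ outside $\mathcal A$.

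If $e^{kg(0)}\ge14$, take $q=F_k/F_k(0)$, which has modulus at most $12e^{-kg(0)}$ on $\mathcal A$. Otherwise take $q=1$. ∎

**Lemma 2 (Passing to a nearby curve).** *Let $P\ne0$ have degree at most $d$, and let $|P|$ attain its maximum over $\Gamma$ at $a$. Suppose $g_\Gamma\le G$ on $|z-a|\le2r$. If a compact curve $E$ meets both $|z-a|\le r$ and $|z-a|\ge2r$, then*

$$
\max_E|P|\ge e^{-CdG}\max_\Gamma|P| .
$$

*Proof.* Normalize $\max_E|P|=1$ and put $M=\log|P(a)|$. We may assume $M>0$. By (F3), $\log|P|\le M+dG$ on the disc. By (F4), $M\le\vartheta(M+dG)$, so $M\le\vartheta dG/(1-\vartheta)$. ∎

We also use complex instances, with $A$ Hermitian positive definite. Separating real and imaginary parts gives a real instance with the same block updates, norm, and condition.

**Lemma 3 (From eigenvalues to one hard instance).** *Fix a schedule and a compact set $E$. Suppose each $z\in E$ is an eigenvalue of $T$ for some complex instance of condition at most $\kappa$. Then, for each $k$, some real instance of condition at most $\kappa$ and some unit vector $e_0$ satisfy*

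$$
\min_{p\in\mathcal P_k}\|p(T)e_0\|\ge\inf_{p\in\mathcal P_k}\max_E|p| .
$$

*Proof.* The function $\int|p|^2\,d\pi$ is convex in $p$ and affine and continuous in the probability measure $\pi$ on $E$. The minimax theorem gives a measure $\pi$ with $\inf_p\int|p|^2d\pi=\inf_p\max_E|p|^2$. These integrals depend on finitely many moments, so Carathéodory's theorem allows $\pi$ to have finite support.

Take the blockwise direct sum of the instances belonging to that support. Let the component of $e_0$ belonging to $z$ be an eigenvector of squared norm $\pi(\{z\})$. Then $\|p(T)e_0\|^2=\int|p|^2d\pi$. Finally, pass to the real form. ∎

### A.2 The upper bounds in Theorem 1

The range $V$ of $P_n$ is invariant under $B$. Let $Z=(B|_V)^{-1}$. For a unit vector $x=By$ with $y\in V$, the number $\langle x,Zx\rangle$ is the conjugate of $\langle y,By\rangle$. By Proposition 1, it has real part at least $1/2$, modulus at most $K$, and argument at most $\theta_n$ in absolute value. Its reciprocal therefore lies in

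$$
\mathcal S=\{1/K\le|\lambda|\le2,\ |\arg\lambda|\le\theta_n\}\subset\mathcal A(1/K,2,\theta_n). \tag{5}
$$

Take $q$ from Lemma 1 with degree at most $k-1$, and apply (F1) to $s\mapsto q(1/s)$. Since $T$ is a contraction with range in $V$, the polynomial $p_k(z)=zq(1-z)\in\mathcal P_k$ satisfies

$$
\|p_k(T)\|\le\|q(B|_V)\|\le34\exp\bigl(-c(k-1)K^{-\alpha}\bigr). \tag{6}
$$

This proves the upper bound in part (i).

For part (ii), put $p(z)=\sum_j\gamma_jz^{j-1}$. This polynomial minimizes $\|Bp(T)e_0\|_2$ over $\mathcal P_{k-1}$, and $\widehat x-x^\star=Tp(T)e_0$. Comparison with $p_{k-1}$ gives

$$
\|\widehat x-x^\star\|\le K\|Bp(T)e_0\|\le K\sqrt{\operatorname{cond}(A)}\,\|Bp_{k-1}(T)e_0\| .
$$

We have $\|B\|\le2$. The prefactor $K$ can be replaced by $n\operatorname{cond}(A)$, because every instance has condition at most $\operatorname{cond}(A)$. Now use (6). ∎

### A.3 The lower bound in Theorem 1

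Let $\omega=e^{2\pi\mathrm i/n}$, and let $\Pi_n$ be the convex hull of the $n$th roots of unity.

**Lemma 4 (Circulant instances).** *Let $\pi_0,\dots,\pi_{n-1}>0$ sum to one. Put $h_r=\sum_j\pi_j\omega^{jr}$ and $A_{st}=h_{s-t}$, with one complex coordinate per block. This instance has condition at most $1/(n\min_j\pi_j)$. If $\zeta$ is a root of the polynomial*

$$
\sum_j\pi_j\frac{\zeta^n-1}{\zeta-\omega^j}, \tag{7}
$$

*then $\zeta^n$ is an eigenvalue of $T$.*

*Proof.* The matrix is Hermitian, has unit diagonal, and has eigenvalues $n\pi_j$. The polynomial (7) equals $\sum_{r=0}^{n-1}h_r\zeta^{n-1-r}$.

Start from the error with coordinates $\zeta^{s-1}$, $1\le s\le n$. Suppose the first $s-1$ coordinates have been multiplied by $\zeta^n$. The next update sets coordinate $s$ to

$$
-\sum_{r=1}^{n-1}h_r\zeta^{s-1+n-r}=\zeta^{s-1+n}.
$$

By induction, the sweep multiplies the whole vector by $\zeta^n$. ∎

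**Step 1. Place eigenvalues along one side of the polygon.** Put $\mu=1/\kappa$. For $t\in[0,1]$, choose

$$
(\pi_0,\dots,\pi_{n-1})=\frac\mu n(1,\dots,1)+(1-\mu)(t,1-t,0,\dots,0).
$$

The condition is at most $\kappa$. With $\zeta_t=1-t+t\omega$, the polynomial (7) becomes

$$
\mu\zeta^{n-1}+(1-\mu)(\zeta-\zeta_t)\prod_{j=2}^{n-1}(\zeta-\omega^j).
$$

It vanishes at any solution of

$$
\zeta=\zeta_t-\frac\mu{1-\mu}\chi(\zeta),\qquad \chi(\zeta)=\frac{\zeta^{n-1}(\zeta-1)(\zeta-\omega)}{\zeta^n-1}. \tag{8}
$$

The singularities of $\chi$ at $1$ and $\omega$ are removable. Its poles are at distance at least $4/n$ from the side $[1,\omega]$.

We claim that $|\chi|\le C/n^2$ within distance $2/n$ of this side. The supremum of $n^2|\chi|$ is finite for each $n$. As $n\to\infty$,

$$
n^2\chi(1+s/n)\longrightarrow\frac{e^s\,s(s-2\pi\mathrm i)}{e^s-1}
$$

uniformly on the boundary of the $3$-neighborhood of $[0,2\pi\mathrm i]$. The maximum principle extends this convergence to the interior, which proves the claim.

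Cauchy's estimate now gives $|\chi'|\le C/n$ on the closed $1/n$-neighborhood of the side. For $\kappa\ge\kappa_0$, the right side of (8) is a contraction of this convex neighborhood into itself. Its fixed point $\zeta(t)$ is continuous in $t$ and satisfies

$$
|\zeta(t)-\zeta_t|\le r:=\frac{C_1}{nK}, \tag{9}
$$

with $C_1$ universal.

**Step 2. Bound the Green function of the polygon.** The Schwarz–Christoffel map $\psi$ from $|w|>1$ onto the exterior of $\Pi_n$ has

$$
\psi'(w)=\operatorname{cap}(\Pi_n)\,(1-w^{-n})^{2/n}.
$$

The capacity is at least $1/2$. Indeed, $\Pi_2=[-1,1]$, and $\Pi_n$ contains a disc of radius $1/2$ for $n\ge3$.

Let $\zeta=\psi(w)$ and $G=n\,g_{\Pi_n}(\zeta)=n\log|w|$. Koebe's one-quarter theorem gives

$$
\operatorname{dist}(\zeta,\Pi_n)\ge\tfrac14(|w|-1)|\psi'(w)|\ge\frac G{8n}(1-e^{-G})^{2/n}\ge\frac{G\min\{G,1\}^{2/n}}{16n}.
$$

For $K\ge32C_1$, every point within distance $2r$ of $\Pi_n$ therefore satisfies

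$$
n\,g_{\Pi_n}(\zeta)\le(32C_1/K)^\alpha . \tag{10}
$$

**Step 3. Bound every extrapolation polynomial.** Let $p\in\mathcal P_k$ and $P(\zeta)=p(\zeta^n)$. By the maximum principle and rotational symmetry, $|P|$ attains its maximum over $\Pi_n$ at some $\zeta_{t_0}$. This maximum is at least $P(1)=1$.

By (9), the curve $\zeta(t)$ comes within $r$ of $\zeta_{t_0}$. It also leaves the disc of radius $2r$, because the side has length at least $4/n>6r$. Lemma 2 with $d=nk$ and (10) give

$$
\max_{t\in[0,1]}|p(\zeta(t)^n)|\ge\exp(-CkK^{-\alpha}).
$$

By Lemmas 3 and 4, condition (2) requires $\exp(-2CkK^{-\alpha})\le\varepsilon$. This completes the proof of Theorem 1. ∎

### A.4 Proof of the memory bounds

For the method (4), put $a(w)=\sum_ja_jw^{m-1-j}$ and $b(w)=\sum_jb_jw^{m-1-j}$. The eigenvalues of its error recursion are the roots of $w^m-a(w)-zb(w)$, where $z$ ranges over the eigenvalues of $T$.

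If the method has rate $\rho<1$, then $b(1)\ne0$, since otherwise $w=1$ is a root. Thus $R(w)=(w^m-a(w))/b(w)$ is a real rational function of degree at most $m$ such that

$$
R(1)=1,\qquad R(\infty)=\infty,\qquad R\text{ omits every possible eigenvalue of }T\text{ on }|w|>\rho. \tag{11}
$$

Conversely, a real rational function of degree at most $m$ satisfying (11) defines a method with rate $\rho$. One writes it in lowest terms with monic numerator and reads off the coefficients.

**Proof of Theorem 2(i).** Extra blocks can be decoupled from the others, so it suffices to take $n=3$.

Put $\eta=2/\kappa$ and let $\zeta\in(1-\eta)\Pi_3$. Its barycentric coordinates $q_j=(1+2\operatorname{Re}(\zeta\omega^{-j}))/3$ are at least $\eta/3$. The weights

$$
\pi_j=\frac{q_j|\zeta-\omega^j|^2}{1-|\zeta|^2}
$$

sum to one and make (7) vanish. If $q_j\le1/3$, then $|\zeta-\omega^j|\ge1$, so $\pi_j\ge\eta/3$. Otherwise $\pi_j\ge(1-|\zeta|)/6\ge\eta/6$. By Lemma 4, $\zeta^3$ is an eigenvalue for an instance of condition at most $\kappa$.

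The set $\{\zeta^3:\zeta\in\Pi_3\}$ has a corner of half-angle $\pi/6$ at $1$. For some universal $r_1>0$, it therefore contains the closed lens with vertices $1-r_1$ and $1$ and half-angle $\pi/8$. Put $\gamma=(1-\eta)^3$ and define

$$
F(\xi)=\frac{R(w)/\gamma-1}{R(w)/\gamma-1+r_1},\qquad \xi=\frac{w-\rho}{w+\rho}.
$$

This is a real rational function of degree at most $m$. By (11), $R/\gamma$ omits the lens. Hence $F$ has no zero or pole in the right half-plane, and $|\arg F|<7\pi/8$ there. In addition, $F(1)=1$ and $F(\xi_0)\le C/\kappa$ at $\xi_0=(1-\rho)/(1+\rho)$.

For real $\xi>0$, consider the logarithmic slope $s(\xi)=\xi F'(\xi)/F(\xi)$. The function $F^{4/7}$ maps the right half-plane into itself, so the Schwarz–Pick lemma gives $s\le7/4$. Consequently

$$
s-1\le3\operatorname{dist}(s,\mathbb Z).
$$

On the other hand, $s(\xi)=\sum_v\pm\,\xi/(\xi-v)$, where the sum runs over at most $2m$ finite zeros and poles. Terms with $v=0$ are integers. For the others, $\operatorname{Re}v\le0$ gives $|\xi-v|\ge\max\{\xi,|v|\}$. Each such term is therefore within $\min\{\xi/|v|,|v|/\xi\}$ of an integer, and this error has integral $2$ against $d\xi/\xi$. Thus

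$$
\log\frac\kappa C\le\int_{\xi_0}^1s(\xi)\frac{d\xi}\xi\le\log\frac1{\xi_0}+12m .
$$

Since $1/\xi_0\le2/(1-\rho)$, part (i) follows. ∎

**Proof of Theorem 2(ii).** Set

$$
K'=6000K,\qquad \Delta=\frac{\log K'}{m-4},\qquad \nu=\frac2n\cdot\frac\pi{\pi+\Delta},\qquad \delta=(K')^{-1/(1+\nu)},\qquad \rho=1-\delta .
$$

Then $0<\nu<1$ and $1/K'\le\delta<0.01$. We approximate a fractional power by interlaced zeros and poles, as in Oustaloup et al. (2000). For $\operatorname{Re}\xi>0$, let

$$
H(\xi)=\prod_{i=0}^{m-5}\frac{\xi+e^{-(i+\nu)\Delta}}{\xi+e^{-i\Delta}}=\exp\left(-\int_{\mathcal I}\frac{dt}{1+\xi e^t}\right),\qquad \mathcal I=\bigcup_{i=0}^{m-5}[i\Delta,(i+\nu)\Delta].
$$

This function satisfies

$$
|\arg H(\xi)|\le\frac\pi n,\qquad |H(\xi)|\le e^{|\xi|/\delta}\delta^\nu,\qquad |H(\xi)|\ge e^{-1}\ \text{ if }|\xi|\ge1. \tag{12}
$$

For the first bound, the imaginary part of the integrand has modulus at most $1/(2\cosh(t+\log|\xi|))$. This function is unimodal, with maximum $1/2$ and integral $\pi/2$. Its sum over a progression of step $\Delta$ is at most $1/2+\pi/(2\Delta)$. Its integral over $\mathcal I$ is therefore at most $\nu(\Delta+\pi)/2=\pi/n$.

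For the second bound, the real part of the integrand is at least $\max\{0,1-|\xi|e^t\}$, and $\mathcal I\cap[0,\log(1/\delta)]$ has length at least $\nu\log(1/\delta)$. For the third, the integrand has modulus at most $e^{-t}$.

Now put $j=\delta/(1-\delta^2)\le1.001\delta$ and define

$$
\xi=1-\frac\rho w,\qquad v=\frac\xi{1-\xi^2}+j,\qquad R(w)=1+17\left(v-\frac{4j^2}v\right)H(\xi).
$$

The degree of $R$ is at most $m$, with $R(1)=1$ and $R(\infty)=\infty$. Every eigenvalue of $B$ is either $1$ or an eigenvalue of $B|_V$, so it lies in the set $\mathcal S$ of (5). It remains to show that $1-R(w)\notin\mathcal S$ for $|w|>\rho$. For such $w$ we have $\operatorname{Re}\xi>0$ and $|\xi|<2$.

If $|\xi|\ge1$, then $|v-j|\ge2/5$ and $|v-4j^2/v|>1/3$. By (12), $|R-1|>17/(3e)>2$.

If $|\xi|<1$, then $\operatorname{Re}(1/\xi-\xi)>0$, so $\operatorname{Re}v>j$. There are two cases.

- If $|v|>2j$, then $v-4j^2/v$ has positive real part. Thus $|\arg(R-1)|<\pi/2+\pi/n$, which gives $|\arg(1-R)|>\theta_n$.
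- If $|v|\le2j$, then $|v-4j^2/v|\le6j$ and $|\xi|\le2|v-j|\le4j$. Thus $|R-1|\le102je^{4.01}\delta^\nu<6000\,\delta^{1+\nu}=1/K$.

This proves (11). Finally, $1/(1+\nu)-\alpha\le2/n-\nu\le\Delta/n$. Hence

$$
\tau_m(n,\kappa)\le\frac1\delta\le(K')^\alpha\exp\left(\frac{\log^2K'}{n(m-4)}\right),
$$

which gives part (ii). ∎

### A.5 Proof of the schedule theorem

In this subsection, constants may depend on the schedule and on the fixed choices of angle and polygon. They do not depend on $\kappa$ or $k$.

**Upper bound.** For a unit vector $y$, let $y_0=y$, $y_t=P_{\sigma_t}y_{t-1}$, and $d_t=y_{t-1}-y_t$. Pythagoras gives

$$
\sum_{t=1}^\ell\|d_t\|^2=1-\|Ty\|^2\le2\operatorname{Re}\langle y,By\rangle . \tag{13}
$$

Since $\sum_iQ_i=D^{-1}A$ and every block is visited,

$$
\frac1\kappa\le\sum_i\|Q_iy\|^2\le\sum_t\|y-y_t\|^2\le\ell^2\sum_t\|d_t\|^2 .
$$

Thus $\operatorname{Re}\langle y,By\rangle\ge2a$, where $a=1/(4\ell^2\kappa)$.

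Fix $\theta\in(\theta_\sigma,\pi/2)$. We claim that some $r\in(0,1]$, independent of the instance, satisfies

$$
\|(B-\lambda)y\|\ge r|\lambda|\qquad\text{for }\|y\|=1,\quad 0<|\lambda|\le r,\quad |\arg\lambda|\ge\theta. \tag{14}
$$

Otherwise there is a sequence of instances, unit vectors, and numbers $\lambda\to0$ with $|\arg\lambda|\ge\theta$ and $\|(B-\lambda)y\|=o(|\lambda|)$. Put $u_t=(y-y_t)/\sqrt{|\lambda|}$. These vectors are bounded by (13), with $u_0=0$ and $u_\ell\to0$. We have $d_t\perp y_s-y_t$ whenever $\sigma_s=\sigma_t$ and $1\le s,t\le\ell$. Also,

$$
\sum_{t=1}^\ell\langle u_t,u_t-u_{t-1}\rangle=\frac{\langle y,By\rangle}{|\lambda|}=\frac\lambda{|\lambda|}+o(1).
$$

A subsequential limit of the Gram matrices gives an admissible polygon with $|\Lambda|=1$ and $|\arg\Lambda|\ge\theta$. This contradicts $\theta>\theta_\sigma$ and proves (14).

For large $\kappa$, the resolvent of $B$ exists and has norm at most $C\kappa$ off the interior of $\mathcal A(a,r,\theta)$. For $|\lambda|\le a$, this follows from the bound on the real part. For $a\le|\lambda|\le r$ with $|\arg\lambda|\ge\theta$, it follows from (14). At all remaining points, $|1-\lambda|\ge\sqrt{1+r^2}$, while $\|T\|\le1$.

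Cauchy's formula and Lemma 1 now give

$$
\|q(B)\|\le C\kappa\exp(-ck\kappa^{-\beta(\theta)}).
$$

Choosing $\theta$ with $\beta(\theta)<\beta_\sigma+\eta$ proves the upper bound.

**Turning a polygon into eigenvalues.** Let $u$ be nonconstant and admissible, translated so that $u_0=0$. Let $E_i$ be the span of the steps $u_t-u_{t-1}$ with $\sigma_t=i$, and let $\widetilde Q_i$ be the orthogonal projection onto $E_i$. By admissibility, $b_i=\widetilde Q_iu_t$ is the same for all $t$ with $\sigma_t=i$.

Use $\bigoplus_iE_i$, in orthonormal coordinates, as the parameter space. An empty block can later be filled with a decoupled coordinate. Define

$$
Xx=\sum_ix_i,\qquad b=(b_i)_i,\qquad A_s=X^*X+s(bb^*+\tau I),
$$

where $\tau>0$ is small and fixed. For $0<s\le1$, this instance has condition at most $C/s$.

One period of block updates for the system $A_sx=b'$ is an affine map $x\mapsto T_sx+M_sb'$. It fixes every solution, so $B_s:=I-T_s=M_sA_s$. The diagonal blocks of $A_0$ are identities, so $M_s$ is holomorphic near $s=0$.

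The matrix $B_0$ vanishes on $\ker X$. On the quotient, identified with $\sum_iE_i$, it acts as $I-(I-\widetilde Q_{\sigma_\ell})\cdots(I-\widetilde Q_{\sigma_1})$. This map is invertible, because a vector fixed by a product of orthogonal projections is fixed by each factor. Thus $0$ is a semisimple eigenvalue of $B_0$, with eigenspace $\ker X$. On that space, the operator in (F5) is $\Pi_0M_0(bb^*+\tau I)$.

Run one period for $A_0x=b$ from $x=0$. By induction, step $t$ adds

$$
b_{\sigma_t}-\widetilde Q_{\sigma_t}u_{t-1}=u_t-u_{t-1}
$$

to block $\sigma_t$, after which $Xx=u_t$. The endpoint $v=M_0b$ therefore satisfies $Xv=0$ and $b^*v=\Lambda(u)\ne0$.

At $\tau=0$, the operator in (F5) is $vb^*$, which has the simple eigenvalue $\Lambda(u)$. For small $\tau>0$, it has a simple eigenvalue $\lambda_1$ as close to $\Lambda(u)$ as we wish. Hence $B_s$ has a holomorphic eigenvalue branch

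$$
\lambda(s)=s\lambda_1+O(s^2). \tag{15}
$$

**Lower bound.** Fix $0<\beta<\beta_\sigma$. Let $\Gamma$ consist of the arc $\{\lambda(s):0\le s\le s_0\}$ and its conjugate, with $s_0$ small. We first choose $u$ and $\tau$ so that

$$
g_\Gamma(\lambda)\le C|\lambda|^\beta\quad\text{near }0. \tag{16}
$$

If $\theta_\sigma=0$, use the real polygon $u_t=\sigma_t$. The branch (15) is then real and $\Gamma$ is an interval, so (16) holds even with exponent $1/2$.

If $\theta_\sigma>0$, arrange that $\theta=|\arg\lambda_1|$ lies in $(0,\pi/2)$ and satisfies $\beta(\theta)>\beta$. The two arcs split a small disc about $0$ into two components. On the left component, $\operatorname{Re}[(-\lambda)^\beta]\ge c|\lambda|^\beta$, because $\beta(\pi-\theta)<\pi/2$. On the right component, $\operatorname{Re}[\lambda^\beta]\ge c|\lambda|^\beta$. Comparing $g_\Gamma$ with multiples of these harmonic functions proves (16).

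Let $E=\{\lambda(s):C/\kappa\le s\le s_0\}$. Its points are eigenvalues of $B$ for instances of condition at most $\kappa$. Let $q$ be a real polynomial of degree at most $k$ with $q(0)=1$. By conjugate symmetry, $|q|$ attains its maximum over $\Gamma$ at some $\lambda(s)$, and this maximum is at least one.

If that point belongs to $E$, then $\max_E|q|\ge1$. Otherwise it lies within $O(1/\kappa)$ of both $0$ and $E$. For large $\kappa$, Lemma 2 then applies with $r=C'/\kappa$ and, by (16), $G=C\kappa^{-\beta}$. In both cases,

$$
\max_E|q|\ge\exp(-Ck\kappa^{-\beta}).
$$

Lemma 3, applied to $1-E$, completes part (i).

**Reversible schedules.** Suppose $\sigma_{a-t}=\sigma_t$ for all $t$. Then $a$ is even, because adjacent entries differ. A cyclic shift preserves the spectrum of $T$, so we may take $a=0$.

Since $T=P_{\sigma_0}T$, it has the same spectrum as $TP_{\sigma_0}=P_{\sigma_\ell}\cdots P_{\sigma_0}$. This product is a palindrome and hence self-adjoint. All eigenvalues are therefore real. By (15), every admissible $\Lambda(u)$ is real, so $\theta_\sigma=0$.

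**Irreversible schedules.** Suppose $\sigma$ is not reversible. Then $\ell\ge3$, and the reversal of the word $\sigma_0\sigma_1\cdots\sigma_{\ell-1}$ occurs nowhere in $\sigma$.

For small $h>0$, choose real unit vectors $v_0,\dots,v_{\ell-1}$ with $\langle v_r,v_{r+1}\rangle=h$ and with nonconsecutive vectors orthogonal. Let $\widetilde P_i$ project onto the span of the orthonormal family

$$
\{v_r:1\le r\le\ell-2,\ \sigma_r=i\}.
$$

Put $b_{\sigma_0}=v_0$ and $b_{\sigma_{\ell-1}}=\mathrm iv_{\ell-1}$, and set the other $b_i$ to zero. Adjacent entries of $\sigma$ differ, so this is well defined and $\widetilde P_ib_i=0$.

The map $u\mapsto\widetilde P_iu+b_i$ is an orthogonal projection onto an affine subspace, so any periodic orbit along $\sigma$ is admissible. Since $\|\widetilde P_i\widetilde P_j\|\le2h$ for $i\ne j$, such an orbit is given by the convergent series

$$
u_t=\sum_{s\le t}\widetilde P_{\sigma_t}\cdots\widetilde P_{\sigma_{s+1}}b_{\sigma_s}.
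$$

Both $u_t-u_{t-1}$ and $b_{\sigma_t}$ are orthogonal to $u_t-b_{\sigma_t}$. Therefore

$$
\Lambda(u)=\sum_{t=1}^\ell\|b_{\sigma_t}\|^2-\sum_{t=1}^\ell\sum_{s<t}\bigl\langle b_{\sigma_t},\widetilde P_{\sigma_{t-1}}\cdots\widetilde P_{\sigma_{s+1}}b_{\sigma_s}\bigr\rangle .
$$

Only terms that connect $v_0$ with $v_{\ell-1}$ can be nonreal. Expanding the projections writes each such term as a sum over walks between the two ends of the path $0,1,\dots,\ell-1$. The labels of the visited vertices must spell $\sigma_s,\dots,\sigma_t$. Each step is $\pm1$, because consecutive labels differ. Each walk has weight $\pm\mathrm i\,h^{t-s}$, with the sign determined by its starting end.

The shortest walks have $\ell-1$ steps. The forward one occurs at least once per period, and the backward one never occurs. There are at most $2\ell\,2^d$ walks with $d$ steps, so the longer walks contribute $O(h^\ell)$. Thus

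$$
|\operatorname{Im}\Lambda(u)|\ge h^{\ell-1}-O(h^\ell)>0
$$

for small $h$. Hence $\theta_\sigma>0$ and $\beta_\sigma>1/2$, which proves part (ii). ∎

## Appendix B. Related Work

The closest work is that of Bertrand and Massias (2021), who apply Anderson extrapolation to cyclic coordinate descent and prove acceleration for a symmetrized sweep. Bollapragada et al. (2023) bound extrapolation of nonsymmetric iterations through their numerical ranges. Such bounds need a region that is quantitatively separated from the fixed point. We obtain one by working with the inverse of $I-T$ in the energy inner product, on the range of the last projection. Crouzeix and Greenbaum (2019) also use information about an inverse to improve spectral sets for GMRES.

Accelerated coordinate methods are known for random sampling (Nesterov, 2012; Lee and Sidford, 2013), for two blocks (Chambolle and Pock, 2015), and for cyclic updates with extrapolated gradients (Lin et al., 2023). Classical theory accelerates symmetric sweeps and consistently ordered matrices (Young, 1971). Gearhart and Koshy (1989) and Bauschke et al. (2003) study line searches for alternating projections. These results do not determine the worst-case exponent of an unchanged one-directional sweep with three or more blocks. Sun and Ye (2021) prove the lower bound for plain sweeps using a matrix with constant off-diagonal entries, which is the endpoint $t=1$ of the family in Appendix A.3.

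The description of stationary methods by rational functions is classical (Niethammer and Varga, 1983). Azizian et al. (2020) use the shape of a complex spectrum to design and limit acceleration in games. Yarotsky (2025) uses contours with corners, and finite-memory approximations of them, to accelerate stochastic gradient descent. Our construction in Appendix A.4 is related to these approaches. Here the corner is fixed by the number of blocks, and Theorem 2(i) shows that stationary methods cannot exploit it with bounded memory.
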